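# Trainable Quantum Convolutional Networks with No Classical Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum convolutional neural networks (QCNNs) are suspected of being trainable only when they are unnecessary. On the standard benchmarks, a classical surrogate trained on classical shadows of the data does as well. Bermejo et al. challenged the field to find data, without embedded cryptography, on which a QCNN succeeds and cannot be simulated in this way.

We give such data and prove the separation unconditionally. The examples are $n$-qubit states generated on a tree by unknown local gates. A QCNN trained layer by layer on $O(\log^2 n)$ copies classifies a single new copy with 99% accuracy, even when every gate of the source and of the network has a small constant amount of noise. Any learner based on classical shadows needs $\exp(n^{\Omega(1)})$ copies, whatever its measurement ensemble and classical computing power. So does any learner based on adaptive single-qubit measurements. With polynomially many copies, arbitrary single-copy measurements must be adapted to the data $\Omega(\log n/\log\log n)$ times, nearly once per layer of the network.

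The proof shows that a restricted measurement loses a constant factor at one level of the tree, and that the levels above amplify this loss doubly exponentially.

## 1 Introduction

Basic quantum information, including stabilizer codes, is taken for granted; [NC10] covers what we use. For the wider debate about variational quantum learning, see [CLG+25].

A QCNN [CCL19] classifies an $n$-qubit state by alternating local gates with pooling steps that discard qubits, until one qubit is left after $O(\log n)$ layers. QCNNs are attractive because they can avoid the exponentially flat loss landscapes known as barren plateaus [PCW+21].

Bermejo et al. [BBR+26] argued that this has a price. A randomly initialized QCNN sees only few-qubit observables, and the usual benchmarks can be classified from such observables. One can therefore measure the data once, in random single-qubit bases, and train a classical *surrogate* on the resulting classical shadows [HKP20]. Their surrogate matched or beat QCNNs on the benchmarks they tried. They set aside examples that embed Shor's algorithm or a cryptographic assumption, and posed the challenge of finding datasets on which QCNNs work without being simulable.

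Such a dataset must reconcile conflicting requirements:

- The label must be invisible to simple measurements, yet simple losses must guide the training.
- The label must reside in observables of high weight, which noise damps exponentially, yet a useful network must tolerate noise.

We meet these requirements with a hierarchical source. The label is written on one qubit. Each qubit is then repeatedly encoded into five, and each of the five is mixed with irrelevant qubits by an unknown gate. The redundancy at each level gives a local training signal. That signal lets the network undo one level and expose the next.

We compare the network with two kinds of learners, both with unlimited classical computation:

- *Local learners* use measurements with little entanglement, for example single-qubit measurements. They may adapt without limit, and they are told all the gates of the source.
- *Few-round learners* use arbitrary measurements on a bounded number of copies at a time, but choose them in few rounds. One round covers every classical shadow scheme. Two rounds cover training a surrogate classically and then running the result on a quantum device.

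The network needs polylogarithmically many copies. Local learners and constant-round learners need $\exp(n^{\Omega(1)})$. To our knowledge, this is the first unconditional separation between a provably trainable QCNN and its surrogates. The data are synthetic and the constants are poor; Section 6 discusses the scope of the result.

### 1.1 Related Work

Earlier examples of trainable quantum models without classical surrogates rest on computational assumptions [JGM+24, GGPD25, CLG+25]. Unconditional separations are known for other tasks. Gyurik, Molteni and Dunjko [GMD23] use communication complexity to limit protocols that measure first and learn later. Adaptivity can help exponentially with two-copy [CGZ24] and single-copy [GQZ+26] measurements. In the latter result the successful learner uses local measurements, so it needs no quantum network. Du et al. [DCY+26] limit the information extracted by low-depth measurements.

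The exponential advantages of quantum memory [CCHL21] can disappear under noise. Cotler, Gong and Kannan [CGK25] show this, and restore an advantage under erasures using a known holographic code. Noise-robust advantages for states with unknown local bases appear in [AP26]. These works compare joint measurements with single-copy measurements. Our network handles one copy at a time and has to learn its own decoder.

Several of our tools are established.

- The view of a QCNN as an error-correcting circuit is from [CCL19]. Recursive decoding of known noisy quantum trees is studied in [YM23].
- Layer-by-layer learning of multiscale states appears in [LP12], and losses measured on discarded qubits in [ROA17].
- Hiding data from local measurements goes back to [TDL01], and doing so with random unitaries to [HLSW04]. We also use an expansion in Pauli paths, as in [AGL+23].
- For classical trees with unknown relabelings on the edges, Mossel [Mos16] separates level-by-level reconstruction from low-order statistics. Using [JM04], he amplifies a fixed loss of information near the leaves into a much larger loss at the root. Our lower bounds have the same two steps, with different estimates.

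## 2 Hierarchical Quantum Data

### 2.1 The tree

Fix an integer $m\ge1$, and put $b=5m$ and $D=2^m$. The tree has height $h$ and $n=b^h$ leaves. *Layer* $j$, for $0\le j\le h$, is a row of $b^{h-j}$ qubits. A *node of level* $j\ge 1$ maps one qubit of layer $j$ to $b$ consecutive qubits of layer $j-1$. Only layer $0$ is observed.

### 2.2 The five-qubit code

Let $V:\mathbb C^2\to(\mathbb C^2)^{\otimes5}$ be the Clifford encoding isometry of the five-qubit code, and let $\Pi=VV^\dagger$. We use three standard facts [LMPZ96, NC10].

**(C1)** $\Pi=\frac1{16}\sum_{S\in\mathcal S}S$, where $\mathcal S$ consists of the identity and the cyclic shifts of $XZZXI$, $YXXYI$ and $ZYYZI$.

**(C2)** For $P\in\{X,Y,Z\}$, the operator $16\,VPV^\dagger$ is a signed sum of sixteen Pauli strings. Ten have weight three and six have weight five.

**(C3)** There is a five-qubit unitary $K$ such that $KFV|\varphi\rangle=|\varphi\rangle|\mathrm{syn}(F)\rangle$ for each of the sixteen Pauli strings $F$ of weight at most one. Here $\mathrm{syn}$ is a bijection onto $\{0,1\}^4$ with $\mathrm{syn}(I)=0000$.

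### 2.3 The states

Each node acts in three steps.

1. It encodes its input with $V$, producing five *code qubits*.
2. It applies to each code qubit $g$ a *scrambler*
$$\sigma\mapsto U_g\,(\sigma\otimes I/2^{m-1})\,U_g^\dagger ,$$
where $U_g$ is a unitary on $m$ qubits.
3. It depolarizes each of its $b$ output qubits with probability $p$.

Write $U=(U_g)$ for the collection of all these gates. For a label $y\in\{0,1\}$, let $\rho_y$ be the state of layer $0$ when layer $h$ is in the state $|y\rangle$.

### 2.4 The classification problem

A learner receives training copies of $\rho_0$ and $\rho_1$, and copies of a test state $\rho_y$, where $y$ is a uniformly random bit. It must output $y$. It knows $m$ and $h$. The gates $U$ are unknown unless we say otherwise.

## 3 Networks, Local Learners and Few-Round Learners

**Definition 3.1.** The *network* has one unit for each node, and it runs from level $1$ to level $h$. A unit receives $b$ adjacent qubits, in five groups of $m$. It applies a trainable unitary $W_g$ to each group and keeps the first qubit of each. It then applies $K$, keeps the first qubit, and discards the four syndrome qubits. The qubit left by the top unit is rotated by a trainable gate and measured.

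The *loss* of a unit is the probability that its syndrome qubits, if measured, are not $0000$.

Every gate acts on a constant number of adjacent surviving qubits, so it is a product of a constant number of nearest-neighbor gates. There are no ancillas and no feed-forward. This is a tracing-out QCNN in the sense of [BBR+26].

For the positive result we allow much more general noise than step 3 above. Call each encoder, scrambler, trainable gate (with its pooling) and decoder $K$ a *box*.

**Definition 3.2.** Under *noise of strength* $\lambda$, each box is replaced by an arbitrary channel between the same wires, within diamond distance $\lambda$ of the noiseless box. The replacement may vary from box to box and from copy to copy, and may depend on the setting of a trainable gate.

This includes step 3 when $2mp\le\lambda$. It also includes weak depolarizing noise after every two-qubit gate of the network.

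We next define the competitors. Their measurements are noiseless.

**Definition 3.3.** A *$k$-copy learner* performs at most $N$ experiments. An experiment applies a POVM to $k$ fresh copies, each of which is $\rho_0$, $\rho_1$ or the test state, as the learner chooses. Only classical information is kept between experiments. The learner may be randomized.

It has *$r$ rounds* if its experiments come in $r$ batches, each chosen using only the outcomes of earlier batches.

**Definition 3.4.** Divide the $n$ positions into consecutive blocks of length $b^\ell$. A *site* consists of one block in all $k$ copies. A POVM is *$(\ell,\chi)$-local* if each of its elements is a sum of operators $|\psi\rangle\langle\psi|$, where $\psi$ has Schmidt rank at most $\chi$ across every cut between consecutive sites. A learner is $(\ell,\chi)$-local if all its POVMs are.

For example:

- Adaptive single-qubit measurements are $(0,1)$-local. So is qubit-by-qubit Bell sampling, with $k=2$.
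- A nearest-neighbor circuit of depth $d$, followed by adaptive single-qubit measurements, is $(0,4^d)$-local.
- The first $\ell$ levels of any network on our tree, followed by adaptive single-qubit measurements, are $(\ell,1)$-local. Its units may have arbitrary gates and ancillas.

## 4 Main Results

### 4.1 Parameters

The scrambler width $m$, the noise, the number $k$ of copies per experiment and the rank $\chi$ are constants. The height $h$ grows. Note that $3^h=n^\gamma$, where $\gamma=\log3/\log(5m)$.

### 4.2 The power of the network

**Theorem 4.1.** *For every $m$ there are $\lambda>0$ and $C$ such that the following holds for all $h\ge1$, all gates $U$, all $\zeta\in(0,1/2)$ and all noise of strength $\lambda$.*

*The network can be trained, one level at a time, from $C\log n\,\log(n/\zeta)$ unlabeled copies and $C\log(1/\zeta)$ labeled copies, with $O(n)$ operations per copy. With probability at least $1-\zeta$:*

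- *The trained network classifies a single fresh copy with error probability at most $0.01$.*
- *No unit meets a barren plateau. When a unit is trained, its loss has variance at least $1/C$ over Haar-random settings of its gates.*

Training and testing together form a $1$-copy learner with $h+2$ rounds.

### 4.3 The weakness of surrogates

The lower bounds hold for every $p\in[0,1]$. We start with one small explicit gate. Let $m=3$. Take a Clifford unitary that conjugates $XII$ to $XXX$ and $ZII$ to $ZZZ$, and follow it by $(X+Y+Z)/\sqrt3$ on each of the three qubits. Call the result $U_*$.

**Theorem 4.2.** *Let $m=3$, $h\ge2$ and $U_g=U_*$ for all $g$. Every $(0,1)$-local $1$-copy learner succeeds with probability at most*
$$\tfrac12+N\exp(-n^{0.81}/324).$$

This already excludes the surrogate of [BBR+26], and every other use of single-qubit measurements. Random gates give more general bounds. For the next two theorems, the $U_g$ are independent and Haar distributed, and
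$$m\ge C_0\,(k+\log_2\chi),\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. In Theorem 4.4 one may take $\chi=1$. Success probabilities are averaged over $U$.

**Theorem 4.3.** *Let $0\le\ell<h$. Every $(\ell,\chi)$-local $k$-copy learner, even one that is given $U$ in advance, succeeds with probability at most*
$$\tfrac12+3knN\exp(-3^{h-\ell}).$$

**Theorem 4.4.** *Let $1\le r\le h$. Every $k$-copy learner with $r$ rounds, even one that is given $U$ after its last round, succeeds with probability at most*
$$\tfrac12+3knN\exp(-3^{\lfloor h/r\rfloor}).$$

With $r=1$, Theorem 4.4 covers classical shadows from any ensemble. With $k=2$ it also covers kernels estimated by swap tests. All of these need $\exp(\Omega(n^\gamma))$ copies to succeed with probability $2/3$.

Suppose instead that $N$ is polynomial in $n$. Then Theorem 4.4 forces $r=\Omega(\log n/\log\log n)$. Theorem 4.3 shows that at most $O(\log\log n)$ of the top levels of the network can be replaced by single-qubit measurements and classical processing.

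## 5 Proof Ideas

A large code distance is not enough for the lower bounds. For example, the logical bit of a concatenated Steane code can be read from single-qubit measurements, although all its small marginals are uninformative.

What we use is that the tree has two stable regimes. If the qubits of one layer are recovered with small error, decoding squares the error. If they are only faintly visible, the signal one level up is roughly cubed, since each logical operator involves at least three code qubits.

The network stays in the first regime. A small loss certifies that a unit is close to a correct decoder, up to a unitary on its output. That unitary is absorbed into the unknown gate of the next level. Training errors are then corrected along with the physical noise, so constant accuracy per unit suffices.

A restricted learner falls into the second regime. A random scrambler makes its input only faintly visible to any measurement of low entanglement, and to any measurement chosen independently of it. We prove both facts in a form that multiplies over scramblers. The cubing then gives a signal of order $\exp(-3^s)$ after $s$ levels.

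## 6 Discussion

Some restriction on the competitor is unavoidable. With $h+2$ rounds of entangling measurements it can run our training procedure. It can also run that procedure inside one collective measurement on $O(\log^2n)$ copies. Our bounds concern quantum data, available only as copies. A simulator that is handed the circuit preparing the test state is also handed its label.

### 6.1 More realistic data

Our task is to learn to read a noisy concatenated memory whose encoding is partly unknown. We do not show a separation for the ground-state benchmarks of [BBR+26]. We expect, however, that the scramblers are only a convenience.

**Conjecture 6.1.** *Let $m=1$, let the gates be Haar random, and fix any $p>0$. Then $(0,1)$-local $1$-copy learners need $\exp(n^{\Omega(1)})$ copies.*

### 6.2 More practical training

We have not optimized constants. The proof certifies a noise strength of about $10^{-15}m^{-4}$, and it minimizes each loss by searching a net whose size depends only on $m$. Any optimizer that reaches an equally small loss would do. We do not analyze gradient descent.

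The intermediate losses matter. By Theorem 4.4, a network whose parameters are chosen independently of $U$ has an output that carries almost no information about the label. This agrees with the analysis of random initialization in [BBR+26].

### 6.3 Quantum memory

A depth-first evaluation of the trained network reads the qubits from left to right and stores $O(\log n)$ of them.

**Problem 6.2.** *For fixed $m$, is logarithmic quantum memory necessary? More precisely, do $(0,\chi)$-local $1$-copy learners need superpolynomially many copies for $\chi=n^c$, with some $c>0$?*

## 7 The power of the network: proofs

For channels $\Lambda,\Lambda'$, let $\beta(\Lambda,\Lambda')$ be the minimum of the operator norm $\|J-J'\|$ over Stinespring isometries $J,J'$ with a common environment. By [KSW08], $\beta$ is a metric and
$$\beta^2\le\|\Lambda-\Lambda'\|_\diamond\le2\beta .$$
Composing and tensoring the isometries shows that $\beta$ is subadditive under composition and under tensor products.

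The square root of a probability is the norm of a projected vector. Hence, for a common input and a common projective test, the probabilities $q,q'$ under the two channels satisfy
$$|\sqrt q-\sqrt{q'}|\le\beta(\Lambda,\Lambda').\tag{2}$$
We identify a unitary with its channel.

### 7.1 One unit

**Lemma 7.1.** *Let $\Gamma_1,\dots,\Gamma_5$ be unital qubit channels. The number*
$$\delta=1-\operatorname{tr}\big[\Pi\,(\textstyle\bigotimes_g\Gamma_g)(V\sigma V^\dagger)\big]$$
*does not depend on the state $\sigma$. If $\delta\le10^{-4}$, there are single-qubit unitaries $C_1,\dots,C_5,R$ such that $\beta(\Gamma_g,C_g)\le7\sqrt\delta$ and $(\bigotimes_gC_g)V=VR$.*

*Proof.* Let $T_g$ be the $3\times3$ matrix by which $\Gamma_g$ acts on Bloch vectors. It has operator norm at most $1$. A product of unital channels maps each Pauli string to a combination of strings with the same support. The strings in (C1) have even weight and those in (C2) have odd weight. So $\delta$ does not depend on $\sigma$, and we take $\sigma=I/2$.

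Let $e_S\le1$ be the expectation of $S\in\mathcal S$ in the output state. These sixteen numbers have average $1-\delta$, so each is at least $1-16\delta$. If $S\ne I$ has support $A$, then
$$e_S=\sum_{S'\in\mathcal S:\ \operatorname{supp}S'=A}\ \prod_{g\in A}T_g(S_g,S'_g).$$
The sum has three terms. For each $g\in A$, the letter $S'_g$ runs once through $X,Y,Z$.

Fix $g\in A$. Bound its factor by its largest modulus, bound a second factor by $1$, and apply Cauchy–Schwarz to the remaining two. This gives
$$\max_P|T_g(S_g,P)|\ge1-16\delta .$$
Varying $S$, we see that every row of $T_g$ has an entry of at least this modulus. These entries lie in different columns, because columns have norm at most $1$. So there is a signed permutation matrix $O_g$ with $\operatorname{tr}(O_g^{\mathsf T}T_g)\ge3-48\delta$.

Let $A_l$ be Kraus operators of $\Gamma_g$. For a unitary $C$ with Bloch matrix $O$, the entanglement fidelity is
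$$\phi=\sum_l|\operatorname{tr}(C^\dagger A_l)/2|^2=\big(1+\operatorname{tr}(O^{\mathsf T}T_g)\big)/4 .$$
If $\det O_g=-1$, the rotation $O=-O_g$ would give $\phi<0$. Thus $O_g$ is the Bloch matrix of a Clifford unitary $C_g$, for which $\phi\ge1-12\delta$. Put $J=\sum_lA_l\otimes|l\rangle$, and let $w$ be the unit vector proportional to $\sum_l\operatorname{tr}(C_g^\dagger A_l)|l\rangle$. Then
$$\|J-C_g\otimes w\|_{\rm HS}^2=4-4\sqrt\phi\le48\delta ,$$
so $\beta(\Gamma_g,C_g)\le7\sqrt\delta$.

Now replace each $\Gamma_g$ by $C_g$. By (2), the test $\Pi$ then fails with probability at most $36^2\delta<1/2$. Since the $C_g$ are Clifford, each $S$ now has expectation $0$ or $\pm1$. As $\Pi\le(I+S)/2$, all these expectations must equal $1$. Hence $\bigotimes_gC_g$ preserves the code space, and it acts there as a unitary $R$. ∎

The next lemma is the usual quadratic suppression of errors by a code of distance three.

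**Lemma 7.2.** *Suppose that $(\bigotimes_gC_g)V=VR$, and that qubit channels $\Gamma'_g$ satisfy $\beta(\Gamma'_g,C_g)\le\xi\le1/20$. Encode with $V$, apply $\bigotimes_g\Gamma'_g$, apply $K$, and discard the syndrome. The resulting channel is within $\beta$-distance $22\xi^2$ of $R$.*

*Proof.* The channel $\Gamma'_g$ has an isometry $(I\otimes w_g+B_g)C_g$, where $w_g$ is a unit vector and $\|B_g\|\le\xi$. So the whole channel has the isometry
$$J=K\Big(\bigotimes_g(I\otimes w_g+B_g)\Big)VR .$$
Expand the tensor product. The terms with at most one $B_g$ add up to $\sum_FF\otimes w_F$, where $F$ runs over Pauli strings of weight at most one and the $w_F$ are environment vectors. By (C3), their contribution to $J$ is $R\otimes w$ for some vector $w$.

The other terms have total norm at most $(1+\xi)^5-1-5\xi\le11\xi^2$. Since $J$ is an isometry, $\|w\|$ is within $11\xi^2$ of $1$. Normalizing $w$ proves the lemma. ∎

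### 7.2 Training

*Proof of Theorem 4.1.* Set
$$\varepsilon=10^{-6}m^{-2},\qquad\alpha=\varepsilon/24,\qquad\lambda=\alpha^2 .$$
Every noisy box is within $\beta$-distance $\alpha$ of its noiseless version. Let $\mathcal N$ be a finite set of settings of the five trainable gates of a unit, such that every setting is within $\varepsilon$ of one in $\mathcal N$, gate by gate, in operator norm. Its size depends only on $m$.

For $j=1,\dots,h$, do the following. Keep the units below level $j$ at their trained settings. For each $W\in\mathcal N$, set all units of level $j$ to $W$, and record their syndromes on $\lceil\varepsilon^{-4}\ln(4n|\mathcal N|/\zeta)\rceil$ fresh copies. Give each unit the setting $\widehat W$ with its smallest empirical loss.

There are at most $n$ units. By Hoeffding's inequality, with probability at least $1-\zeta/2$ every empirical loss is within $\varepsilon^2$ of its conditional mean. Assume this event.

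For a qubit $u$ of layer $j$, let $\Lambda_u$ be the qubit channel that generates the subtree below $u$ and then applies the trained units of that subtree. Call $u$ *good* if there is a unitary $R_u$ such that $\beta(\Lambda_u,R_u)\le\varepsilon$ for all noise of strength $\lambda$. Qubits of layer $0$ are good. We show that a qubit $v$ is good if its $b$ children are.

*The loss tracks an ideal loss.* Fix a setting $W$ of the unit of $v$. For each of its code qubits $g$, let $\Gamma'_g$ be the composition of the noisy scrambler, the channels $\Lambda_u$ on its $m$ outputs, and the noisy gate $W_g$ with its pooling. Let $\Gamma_g$ be the same composition with noiseless boxes and with $R_u$ in place of $\Lambda_u$. Then $\Gamma_g$ is unital, and
$$\beta(\Gamma'_g,\Gamma_g)\le m\varepsilon+2\alpha .\tag{3}$$
Let $\delta(W)$ be the number that Lemma 7.1 assigns to $\Gamma_1,\dots,\Gamma_5$. Let $L(W)$ be the actual loss, for any state of $v$ and any admissible noise. Adding the errors of the encoder and the decoder, (2) and (3) give
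$$\big|\sqrt{L(W)}-\sqrt{\delta(W)}\big|\le\eta:=b\varepsilon+12\alpha=(b+\tfrac12)\varepsilon .\tag{4}$$

*The chosen setting has small ideal loss.* The setting $W_g^\circ=((\bigotimes_uR_u)U_g)^\dagger$ makes every $\Gamma_g$ the identity, so $\delta(W^\circ)=0$. By (2), some $W\in\mathcal N$ has $\sqrt{\delta(W)}\le5\varepsilon$. Comparing its empirical loss with that of $\widehat W$ gives
$$\Big(\sqrt{\delta(\widehat W)}-\eta\Big)_+^2\le(5\varepsilon+\eta)^2+2\varepsilon^2 .$$
Therefore $\sqrt{\delta(\widehat W)}\le2\eta+7\varepsilon\le18m\varepsilon$.

*The unit corrects the remaining errors.* Lemma 7.1 now gives unitaries $C_g$ and $R_v$, which do not depend on the noise. By (3), for any admissible noise,
$$\beta(\Gamma'_g,C_g)\le m\varepsilon+2\alpha+126m\varepsilon\le128m\varepsilon .$$
Lemma 7.2, with the errors of the encoder and the decoder, yields
$$\beta(\Lambda_v,R_v)\le22(128m\varepsilon)^2+2\alpha<\varepsilon .$$
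So $v$ is good. By induction, the root is good.

*The readout.* There is thus a unit vector $x$ such that, on an example with label $y$, the last qubit has Bloch vector within $2\varepsilon$ of $(-1)^yx$. Measure $X$, $Y$ and $Z$ on this qubit for $O(\log(1/\zeta))$ labeled copies. The bias in each coordinate is at most $2\varepsilon+\lambda$, so with probability at least $1-\zeta/2$ we estimate $x$ to within $0.05$. Measuring along the estimated direction has error probability below $0.01$.

*The variance.* Let $W^\bullet$ be $W^\circ$ followed by $X$ on one of the five kept qubits. Then $\delta(W^\bullet)=1$ by (C3). By (2) and (4), the loss is at most $0.01$ when each gate is within $0.01$ of $W^\circ$. It is at least $0.8$ when each gate is within $0.01$ of $W^\bullet$. Both sets have a positive Haar measure that depends only on $m$. ∎

## 8 The limits of surrogates: proofs

We use one elementary fact throughout. The total variation distance between two adaptively generated transcripts is at most the sum, over experiments, of the expected distance between the two conditional laws of the next outcome. The expectation may be taken under either process. This follows by coupling the processes until they first differ.

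### 8.1 The explicit instance

*Proof of Theorem 4.2.* After refining the POVM, each element is a tensor product of positive single-qubit operators. Pull such an element back through the source by the adjoint channels. It remains a tensor product at every stage. We may ignore elements that become zero. Each factor is then a positive multiple of $I+x_XX+x_YY+x_ZZ$, with $\|x\|_2\le1$.

The adjoint channels act on the vectors $x$ as follows.

- Depolarizing noise multiplies $x$ by $1-p$.
- The gate $(X+Y+Z)/\sqrt3$ maps $x$ to $Ox$, where $O$ has diagonal entries $-1/3$ and off-diagonal entries $2/3$.
- The Clifford part of the scrambler maps $x,x',x''$ to $(x_Xx'_Xx''_X,\,-x_Yx'_Yx''_Y,\,x_Zx'_Zx''_Z)$.
- Suppose the five vectors entering an encoder have sup norm at most $a\le0.3$. By (C1) and (C2), the resulting vector has sup norm at most
$$\frac{10a^3+6a^5}{1-15a^4}\le12a^3 .$$

By Cauchy–Schwarz, the code qubits of level $1$ have $\|x\|_1\le1$. Equivalently, their factors are nonnegative combinations of Pauli eigenprojectors. Since $V$ is a Clifford circuit on $|0\rangle$ ancillas, $V^\dagger$ maps a product of Pauli eigenvectors to a multiple of a Pauli eigenvector. So $\|x\|_1\le1$ also holds on layer $1$, and hence $\|Ox\|_\infty\le2/3$ there.

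Let $a_j$ be the largest sup norm on a code qubit of level $j$. We have shown that $a_2\le8/27$. As long as $a_j\le0.3$,
$$a_{j+1}\le\big(\tfrac53\cdot12a_j^3\big)^3=8000\,a_j^9 .$$
Now $3.1^8>8000$ and $3.1\,a_2<0.92$. By induction, $3.1\,a_j\le0.92^{9^{j-2}}$. At the root, therefore,
$$|x_Z|\le12a_h^3\le\exp(-9^{h-2}/4)\le\exp(-n^{0.81}/324),$$
where we used $9^h=n^{\log_{15}9}\ge n^{0.81}$.

Under $\rho_y$, an element $E$ has probability $c_E(1+(-1)^yx_Z)$, where $c_E\ge0$ and $\sum_Ec_E=1$. So the outcome laws under the two labels are within $\exp(-n^{0.81}/324)$ in total variation. Summing over experiments proves the theorem. ∎

### 8.2 One random gate

From now on assume (1), with $C_0\ge16$, and put $\kappa=5D^{-1/4}$. For a gate $G\in\mathrm U(D)$ and a Pauli string $P=(P_1,\dots,P_k)$ other than the identity, define
$$H_{G,P}=\bigotimes_{l=1}^kG(P_l\otimes I)G^\dagger .$$
This operator acts on $m$ sites, each of dimension $2^k$.

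**Lemma 8.1.** *For Haar-random $G$, both $\mathbb E\,H_{G,P}$ and $\mathbb E\,[H_{G,P}\otimes H_{G,P}]$ have operator norm at most $4/D$.*

*Proof.* After dropping identity factors, each is of the form $M=\mathbb E\bigotimes_{l=1}^tGQ_lG^\dagger$, where $1\le t\le2k$ and the $Q_l$ are traceless unitaries. If $t=1$ then $M=0$, so let $t\ge2$. By (1), $D\ge2t^2$.

By Schur–Weyl duality, $M=\sum_{\pi\in S_t}c_\pi\pi$, where permutations act on the tensor factors. For each $\tau\in S_t$,
$$\sum_\pi D^{\mathrm{cycles}(\tau^{-1}\pi)}c_\pi=\operatorname{tr}\Big(\tau^{-1}\bigotimes_lQ_l\Big).$$
The right side is a product of one trace per cycle of $\tau$. It vanishes if $\tau$ has a fixed point, and otherwise has modulus at most $D^{t/2}$.

The matrix on the left is $D^t(I+B)$, where $B$ is nonnegative with column sums $\prod_{l<t}(1+l/D)-1\le e^{1/4}-1<1/2$. Hence
$$\|M\|\le\sum_\pi|c_\pi|\le2\,t!\,D^{-t/2}\le4/D,$$
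because $t!\le2t^{t-2}\le2D^{(t-2)/2}$. ∎

Let $\mathcal V$ be the set of unit vectors on the $m$ sites that have Schmidt rank at most $\chi^2$ across every cut between consecutive sites. Put
$$\kappa(G)=\max_{P\ne I}\ \sup_{v\in\mathcal V}|\langle v|H_{G,P}|v\rangle| .$$

**Lemma 8.2.** *For Haar-random $G$, we have $\mathbb E\,\kappa(G)\le\kappa$.*

*Proof.* Let $\theta=D^{-1/4}$. Successive Schmidt decompositions write each $v\in\mathcal V$ as a chain of $m$ isometries. After padding with zeros, each is a contraction in a fixed space of real dimension at most $2^{k+1}\chi^4$. Take a $(\theta/m)$-net, in operator norm, of each of these unit balls. Chaining the net points gives vectors of norm at most $1$ that approximate $\mathcal V$ to within $\theta$. There are at most $(3m/\theta)^{m2^{k+1}\chi^4}$ of them.

For one such vector $v$, the function $G\mapsto\langle v|H_{G,P}|v\rangle$ is $2k$-Lipschitz in the Hilbert–Schmidt norm. Its mean has modulus at most $4/D\le\theta$, by Lemma 8.1. An $L$-Lipschitz function on $\mathrm U(D)$ deviates from its mean by more than $\theta$ with probability at most $2\exp(-(D-2)\theta^2/(24L^2))$ [Mec19, Theorem 5.17]. Passing from the net to $\mathcal V$ costs $2\theta$. Thus
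$$\Pr[\kappa(G)>4\theta]\le2\cdot4^k\exp\Big(m2^{k+1}\chi^4\ln\frac{3m}\theta-\frac{\sqrt D}{192k^2}\Big).$$
By (1), $2^k\chi^4\le D^{1/4}$, $k\le m$ and $m\ge C_0$. So the right side is at most $\theta$ when $C_0$ is large. Since $\kappa(G)\le1$ always, the lemma follows. ∎

### 8.3 Amplification along the tree

Fix $0\le i<j\le h$. Let $\Phi$ be the source channel from $k$ copies of layer $j$ to $k$ copies of layer $0$. Write
$$\Phi=\Theta\circ\mathcal G\circ\Psi .$$
Here $\Psi$ stops at the code qubits of level $i+1$, the channel $\mathcal G$ applies the scramblers of that level, and $\Theta$ is everything afterwards. Only $\mathcal G$ involves the gates of level $i+1$.

**Lemma 8.3.** *For all gates, and all states $\sigma,\sigma'$ on $k$ copies of layer $j$, there is a finite expansion*
$$\Psi(\sigma-\sigma')=\sum_\omega c_\omega\Big(\bigotimes_{g\in A_\omega}\frac{P_{\omega,g}}{2^k}\Big)\otimes Y_\omega,\qquad\sum_\omega|c_\omega|\,\kappa^{|A_\omega|}\le6kn\exp(-3^{j-i}).$$
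*Here $A_\omega$ is a set of code-qubit positions of level $i+1$. Each $P_{\omega,g}$ is a non-identity Pauli string on the $k$ copies of $g$. Each $Y_\omega$ is a Hermitian operator on the other positions, with $\|Y_\omega\|_1\le1$.*

*Only the $Y_\omega$ depend on $\sigma,\sigma'$. Nothing in the expansion depends on the gates of level $i+1$.*

*Proof.* Define
$$a_1=4^{k-1}\kappa,\qquad f_t=16a_t^3,\qquad a_{t+1}=\sqrt{6m}\,f_t .$$
With $\mu=(16\sqrt{6m})^{1/2}$ we have $\mu a_{t+1}=(\mu a_t)^3$. By (1), $a_1\le5D^{-1/8}$, so $\mu a_1\le1/e$ when $C_0$ is large. It follows that
$$a_t\le1,\qquad3mf_t^2=a_{t+1}^2/2\le1,\qquad f_t\le16\mu^{-3}e^{-3^t}\le e^{-3^t}.$$

Call an operator a *term* if it has the form $c\,(\bigotimes_{u\in A}P_u/2)\otimes Y$. Here $c$ is real, $A$ is a set of *active* qubits within one copy, each $P_u$ is a non-identity Pauli matrix, and $Y$ is Hermitian with $\|Y\|_1\le1$. An active qubit of layer $i+t$ has weight $f_t$. An active code qubit of level $i+t$ has weight $a_t$. The weight of a term is $|c|$ times the product of the weights of its active qubits.

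Replace the qubits of $\sigma$ by maximally mixed qubits, one at a time. If the current state is $\tau$, replacing qubit $u$ subtracts
$$\sum_{P\ne I}(P/2)\otimes\operatorname{tr}_u(P_u\tau).$$
These are three terms, each with one active qubit. Do the same for $\sigma'$. Both sequences end at the maximally mixed state. So $\sigma-\sigma'$ is a sum of at most $6kn$ terms, each of weight $f_{j-i}$.

Now push these terms through $\Psi$. Channels on inactive qubits keep $Y$ Hermitian and do not increase its trace norm. Any new factor $I/2$ is absorbed into $Y$. On active qubits there are two cases.

- An encoder of level $i+t$ turns $P/2$ into sixteen signed strings $Q/2^5$, each with at least three non-identity letters, by (C2). Their total weight is at most $16a_t^3=f_t$.
- A scrambler of level $i+t+1$ turns $P/2$ into $\sum_{Q\ne I}c_QQ/2^m$, with $\sum_Qc_Q^2=1$. Depolarizing noise only shrinks the coefficients. Writing $|Q|$ for the number of non-identity letters, Cauchy–Schwarz bounds the total weight by
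$$\sum_{Q\ne I}|c_Q|f_t^{|Q|}\le\big((1+3f_t^2)^m-1\big)^{1/2}\le\sqrt{6m}\,f_t=a_{t+1}.$$

So the total weight never increases.

Finally, in each resulting term, expand $Y$ in Pauli strings $Q$ on the other $k-1$ copies of the active positions:
$$Y=\sum_Q\frac{Q}{2^{(k-1)|A|}}\otimes Y_Q .$$
Each $Y_Q$ is the partial trace of $QY$ over those qubits, so it is Hermitian with trace norm at most $1$. There are $4^{(k-1)|A|}$ strings, and $4^{(k-1)|A|}\kappa^{|A|}=a_1^{|A|}$. This gives the stated bound. The coefficients and strings were determined by the gates of levels $i+2,\dots,j$ alone. ∎

For a POVM $M$ and a Hermitian operator $\Delta$, write $\|\Delta\|_M=\sum_{E\in M}|\operatorname{tr}(E\Delta)|$. For a difference of states, this is twice the total variation distance between the outcome laws.

**Lemma 8.4.** *Fix all gates outside level $i+1$, and let those of level $i+1$ be independent and Haar random. Each of the following is at most $6kn\exp(-3^{j-i})$:*

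*(a) $\mathbb E\,\|\Phi(\sigma-\sigma')\|_M$, for any fixed POVM $M$ and fixed states $\sigma,\sigma'$;*

*(b) $\mathbb E\sup\|\Phi(\sigma-\sigma')\|_M$, where the supremum is over all $(i,\chi)$-local $M$ and all states $\sigma,\sigma'$.*

*Proof.* Replace $M$ by its pullback under $\Theta$, which is a POVM on $k$ copies of layer $i$. Apart from its coefficient, a summand of Lemma 8.3 is mapped by $\mathcal G$ to
$$\Delta=D^{-k|A|}\,H\otimes Y',\qquad H=\bigotimes_{g\in A}H_{U_g,P_g}.$$
Here $Y'$ is Hermitian, has trace norm at most $1$, and does not depend on the gates $U_g$ with $g\in A$. Write $Y'=Y_+-Y_-$ and $|Y'|=Y_++Y_-$, using its positive and negative parts.

(a) Condition on the gates outside $A$. For any unit vector $v$, independence and Lemma 8.1 give
$$\mathbb E\,\langle v|H|v\rangle^2\le\|\mathbb E[H\otimes H]\|\le(4/D)^{|A|}\le\kappa^{2|A|}.$$
Hence $\mathbb E\,|\operatorname{tr}(FH)|\le\kappa^{|A|}\operatorname{tr}F$ for every fixed positive operator $F$. Apply this to the positive operators
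$$F_E^\pm=D^{-k|A|}\operatorname{tr}_{A^c}\big[E\,(I\otimes Y_\pm)\big],$$
where the partial trace is over the outputs of the scramblers outside $A$. Their traces, summed over $E$ and both signs, add up to $\|Y'\|_1$. So $\mathbb E\|\Delta\|_M\le\kappa^{|A|}$. Summing over $\omega$ proves (a).

(b) The channel $\Theta$ is a tensor product over sites, so it has Kraus operators that are tensor products over sites. These do not increase Schmidt ranks. After refinement, the pulled-back POVM therefore consists of operators $|\psi\rangle\langle\psi|$, where $\psi$ has Schmidt rank at most $\chi$ across each cut of layer $i$.

Fix $\psi$ and $g\in A$. Let $\Pi_g$ project onto the support of the marginal of $\psi$ on the $m$ output sites of $g$. We claim that every unit vector in this support lies in $\mathcal V$.

Such a vector is the contraction of $\psi$ with a vector on the sites to the left and to the right. The left marginal of $\psi$ has rank at most $\chi$, so that vector may be taken to be a sum of at most $\chi$ left–right product vectors. Contracting with one product vector leaves Schmidt rank at most $\chi$ across each inner cut. The sum has rank at most $\chi^2$, as claimed.

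It follows that $\|\Pi_gH_{U_g,P_g}\Pi_g\|\le\kappa(U_g)$. Every $\Pi_g$ fixes $\psi$, so
$$|\langle\psi|H\otimes Y'|\psi\rangle|\le\prod_{g\in A}\kappa(U_g)\cdot\langle\psi|\,(I\otimes|Y'|)\,|\psi\rangle .$$
Summing over $\psi$ gives $\|\Delta\|_M\le\prod_{g\in A}\kappa(U_g)$. Therefore
$$\|\Phi(\sigma-\sigma')\|_M\le\sum_\omega|c_\omega|\prod_{g\in A_\omega}\kappa(U_g).$$
The right side does not depend on $M$, $\sigma$ or $\sigma'$. Its expectation is bounded by independence and Lemmas 8.2 and 8.3. ∎

### 8.4 Local learners

*Proof of Theorem 4.3.* Fix $U$ and the transcript so far. Under the two values of $y$, the next experiment measures $\Phi(\sigma)$ and $\Phi(\sigma')$, for two states $\sigma,\sigma'$ on $k$ copies of layer $h$. The distance between its outcome laws is at most half the supremum in Lemma 8.4(b), with $i=\ell$ and $j=h$. This remains true if the experiment was chosen using $U$.

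Summing over experiments and averaging over $U$, the transcripts under the two labels have mean distance at most $3knN\exp(-3^{h-\ell})$. The success probability exceeds $1/2$ by no more than this. ∎

### 8.5 Few-round learners

*Proof of Theorem 4.4.* Let $s=\lfloor h/r\rfloor$. Define a reference process as follows. In round $t$, every copy given to the learner is replaced by the state generated from a maximally mixed layer $ts$. In this process, the pair consisting of $U$ and the transcript is independent of $y$. So the learner succeeds with probability exactly $1/2$, even if it is told $U$ at the end.

Consider round $t$, and put $i=(t-1)s$ and $j=ts$. The reference transcript before this round depends on $U$ only through the gates of levels at most $i$. Condition on that transcript, on the learner's randomness, on $y$, and on all gates outside level $i+1$. The gates of level $i+1$ are still independent and Haar random, and all experiments of round $t$ are now fixed.

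In each of these experiments, the real and reference inputs are $\Phi(\sigma)$ and $\Phi(\sigma')$. Here $\sigma'$ is maximally mixed, and $\sigma$ is determined by the learner's choice of copies, by $y$, and by the gates above level $j$. So $\sigma$ is also fixed. By Lemma 8.4(a), the expected distance between the two outcome laws is at most $3kn\exp(-3^s)$.

Sum over the at most $N$ experiments, taking expectations under the reference process. The real and reference laws of $(U,y,\text{transcript})$ are then within $3knN\exp(-3^s)$ in total variation. This proves the theorem. ∎
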